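# A conditional Pisot–Salem dichotomy for the 0–1 knapsack problem with geometric weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; 0–1 knapsack problem; Problem instance hardness; Pisot and Salem numbers

## Abstract

In the hard knapsack instances of Jooken, Leyman and De Causmaecker, the weights follow a perturbed geometric sequence with base $b$. We ask for which fixed real $b>1$ such weights make the 0–1 knapsack problem intractable when the profits are arbitrary and the perturbations are polynomially bounded. If $b$ is a Pisot or Salem number, for example an integer or the golden ratio, then the problem is solvable in polynomial time. For every other algebraic base, for example $3/2$ or $\sqrt2$, instances of length $S$ cannot be solved in time $S^{o(\log S)}$ unless the Exponential Time Hypothesis (ETH) fails, nor in polynomial time unless FPT = W[1]. For every transcendental base, polynomial time is excluded by the version of ETH that concerns circuits at all large input lengths. Under that hypothesis, the tractable bases are therefore exactly the Pisot and Salem numbers. The lower bounds hold in the worst case and need no perturbation other than rounding.

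## 1. Introduction

NP-hardness does not say where the difficult instances of a problem are. For the 0–1 knapsack problem, large instances are routinely solved, and locating the difficult ones has become a research topic of its own (Pisinger, 2005). Experiments leave an ambiguity, however. A class of instances may defeat a solver because it is intrinsically hard, or because the solver overlooks its structure.

Jooken, Leyman, & De Causmaecker (2022) introduced the noisy multi-group exponential (NMGE) instances. Their items form groups, and the weights decrease by roughly a factor $b$ from one group to the next. With $b=2$, these instances were far harder for the leading solver than earlier benchmarks. The authors studied how the other parameters affect the running time, and asked whether exact algorithms can exploit the structure.

We show that the answer depends on the arithmetic of $b$. Let $\mathrm{KP}(b)$ denote the knapsack problem with weights of this form, polynomially bounded noise and arbitrary profits (Definition 1). Our contributions are the following:

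1. If $b$ is a Pisot or Salem number, then $\mathrm{KP}(b)$ is solvable in polynomial time (Theorem 1). This covers the NMGE instances with any fixed integer base and polynomially bounded noise.
2. If $b$ is any other algebraic number, then $\mathrm{KP}(b)$ has no $S^{o(\log S)}$-time algorithm under ETH, where $S$ is the input length. It also has no polynomial-time algorithm unless FPT = W[1] (Theorem 3).
3. If $b$ is any transcendental number, then $\mathrm{KP}(b)$ has no polynomial-time algorithm under the circuit version of ETH stated in Section 2 (Theorem 4). Under this hypothesis, every real base is thus classified.

The lower bounds are the main contribution. The usual reductions encode their input in the digits of the weights, which is impossible when the weights are prescribed. We use the profits to tie many items together, so that they act as one item whose weight we can choose. A number-theoretic theorem (Theorem 2) shows that this can be done precisely enough in every base that is neither Pisot nor Salem.

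Section 2 fixes the terminology and Section 3 discusses earlier work. Section 4 defines the instance class, Section 5 contains the proofs, and Section 6 lists what remains open.

## 2. Problem description

An instance of the 0–1 knapsack problem has a capacity $c$ and $n$ items with profits $p_j$ and weights $w_j$, all positive integers. Solving it means returning an optimal solution of

$$\max\Big\{\sum_{j=1}^n p_jx_j\ :\ \sum_{j=1}^n w_jx_j\le c,\ \ x\in\{0,1\}^n\Big\}.$$

We use three complexity assumptions.

- **FPT ≠ W[1].** No algorithm decides whether a graph on $\nu$ vertices has a clique of size $q$ in time $f(q)\nu^{O(1)}$ with $f$ computable (Downey & Fellows, 1995).
- **ETH.** For some $\delta>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{\delta m})$ (Impagliazzo, Paturi, & Zane, 2001).
- **Circuit ETH.** For some $\delta>0$ and *every* sufficiently large $m$, Boolean circuits deciding 3-SAT with at most $m$ clauses have size at least $2^{\delta m}$. This implies ETH.

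A real number $b>1$ is a *Pisot or Salem number* if it is an algebraic integer whose other conjugates all have modulus at most 1. All integers $b\ge2$ qualify.

The *Mahler measure* of a polynomial $P(z)=A\prod_{i=1}^d(z-\alpha_i)$ is $M(P)=|A|\prod_i\max(1,|\alpha_i|)$. It is multiplicative and satisfies the classical inequalities

$$M(P)\le\|P\|\le 2^dM(P). \tag{1}$$

Here and below, $\|\cdot\|$ is the Euclidean norm, and polynomials are identified with their coefficient vectors. For an algebraic number $\alpha$, we write $M(\alpha)$ for the measure of its primitive minimal polynomial over $\mathbb Z$. An algebraic $b>1$ satisfies $M(b)\ge b$, with equality exactly for Pisot and Salem numbers.

## 3. Literature overview

Chvátal (1980) and Jukna & Schnitger (2011) proved lower bounds for restricted families of knapsack algorithms, using weights chosen for that purpose. Pisinger (2005) and Jooken et al. (2022) constructed instances that are hard in experiments. The latter remain challenging: the recent solver ***RECORD*** of da Silva, de Queiroz, & Schouery (2026) leaves 118 of the 3240 NMGE instances unsolved within 1200 seconds.

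The closest positive result concerns the sequential knapsack problem, in which every weight divides all larger weights. It is solvable in polynomial time for arbitrary profits (Hartmann & Olmstead, 1993; Verhaegh & Aarts, 1997), which settles exact powers of an integer. The problem is also fixed-parameter tractable in the number of distinct weights (Etscheid, Kratsch, Mnich, & Röglin, 2017). We know of no published lower bound for the powers of a given base such as $3/2$.

Sums of powers of a real number have been studied extensively in number theory. Garsia (1962) used conjugates to show that such sums are well separated in Pisot and Salem bases. In Pisot bases, this separation underlies the automata that Frougny & Steiner (2008) use for expansions of minimal weight. Theorem 1 applies the same idea to dynamic programming. Conversely, Feng (2016), building on Akiyama & Komornik (2013), proved that sums with coefficients in $\{0,\pm1,\dots,\pm m\}$ are dense exactly when $b<m+1$ and $b$ is not Pisot. Density does not suffice for hardness, as Salem bases show. Our reduction needs exponential precision.

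The proof of that precision uses several classical ideas. Pisot (1946) derived a linear recurrence by a pigeonhole argument when all $\lambda b^t$ are sufficiently close to integers. Davenport & Schmidt (1969) combined such recurrences with lattice duality and height estimates. Lemma 3 is a separation bound of the kind proved by Mignotte (1979), and its proof uses a confluent Vandermonde determinant, as in Cantor & Straus (1982).

## 4. Multi-group exponential instances with a real base

We keep the weight structure of the NMGE instances and leave the profits, the group sizes and the capacity free.

**Definition 1.** Fix a real number $b>1$. An instance of $\mathrm{KP}(b)$ is a knapsack instance together with integers $a\ge1$, $u\ge0$, $s\ge1$ and group labels $g_j\in\{1,2,\dots\}\cup\{\infty\}$ such that

$$|w_j-ab^{-g_j}-u|\le s\quad\text{if }g_j<\infty,\qquad\qquad w_j\le s\quad\text{if }g_j=\infty .$$

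The noise bound $s$ and the finite labels are written in unary, and all other numbers in binary. The total length is $S$. An instance is *plain* if $u=0$, $s=1$, all labels are finite, and items in the same group have the same weight.

An algorithm only has to be correct on inputs satisfying these conditions.

An NMGE item in group $i$ has weight $\lfloor(b^{-i}+\epsilon)c\rfloor+r$ with $1\le r\le s$, except that items in the last group have weight $r$. This fits Definition 1 with $a=c$, $u=\lfloor\epsilon c\rfloor$ and noise bound $s+1$. Our algorithm handles all instances, whereas the lower bounds use only plain ones.

## 5. Theoretical properties

Implicit constants may depend on $b$. Table 1 collects the notation shared by several proofs.

**Table 1.** Recurring notation.

| Expression | Description |
|---|---|
| $G(L)$ | The resolution of $1,b,\dots,b^L$ (Definition 2) |
| $k$, $N$ | The number of lists, and the length of each list |
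| $\sigma_{i,j}$, $\tau$ | Entry $j$ of list $i$, and the target sum |
| $\ell$, $L_i$, $e_i$, $T$ | The parameters of a ladder (Definition 4) |
| $\omega_t$ | An integer weight within 1 of $ab^{t-T}$ |

### 5.1. Pisot and Salem bases

Suppose that the groups are processed from heavy to light. The remaining capacity only matters when it is at most the weight of the remaining items. In a Pisot or Salem base, it takes few values in that range.

**Theorem 1.** *If $b$ is a Pisot or Salem number of degree $d$, then $\mathrm{KP}(b)$ is solved by a dynamic program with $O(n^{d+4}s)$ states, and hence in polynomial time.*

**Proof.** Sort the items by nondecreasing label. Put $v_j=w_j-u$ if $g_j$ is finite, and $v_j=w_j$ otherwise. For each $h\in\{0,\dots,n\}$ we find the best solution having exactly $h$ items with a finite label. Its capacity constraint reads $\sum_jv_jx_j\le c-hu$.

After item $j$, a state records the number of chosen items with a finite label and the residual $r=c-hu-\sum_{i\le j}v_ix_i$. We keep a most profitable partial solution for each reachable state. Let $U_j=\sum_{i>j}|v_i|$. If $r<-U_j$, no completion fits and the state is discarded. If $r>U_j$, every completion fits and $r$ is replaced by $+\infty$.

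It remains to count the residuals with $|r|\le U_j$. Let $q=ab^{-g_j}$, with $q=0$ if $g_j=\infty$. Then $U_j\le n(q+s)$. If $q\le s$, there are at most $4ns+1$ such residuals. If $q>s$, write

$$\sum_{i\le j}v_ix_i=q\xi+\eta,\qquad \xi=\sum_{i\le j}x_ib^{\,g_j-g_i}\in\mathbb Z[b],\qquad|\eta|\le ns .$$

Then $\xi$ lies within $3n$ of $(c-hu)/q$. Its images under the other embeddings of $\mathbb Q(b)$ have modulus at most $n$. Since $b$ is an algebraic integer, the embeddings together map $\mathbb Z[b]$ bijectively onto a lattice in a real space of dimension $d$. A ball of radius $O(n)$ contains $O(n^d)$ points of this lattice, whatever its centre.

Each $\xi$ allows at most $2ns+1$ integer residuals, so there are $O(n^{d+1}s)$ residuals. Multiplying by the $O(n^3)$ choices of $h$, $j$ and the item count proves the theorem. □

### 5.2. The resolution of the other bases

In this subsection, $\log$ has base $b$. We want to approximate real numbers by combinations of $1,b,\dots,b^L$ with small integer coefficients. The obstacle is a number $\lambda$ for which all $\lambda b^t$ are nearly integers, because the combinations then cluster around the multiples of $1/\lambda$.

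**Definition 2.** For an integer $L>b+1$, let $\beta_L=(1,b,\dots,b^L)$. The *resolution* $G(L)$ is the infimum of $\log|\lambda|$ over all real $\lambda$ such that

$$\|y-\lambda\beta_L\|\le 1/L\quad\text{for some nonzero }y\in\mathbb Z^{L+1}. \tag{2}$$

In (2) we have $|y_t-by_{t-1}|\le(1+b)/L<1$. Thus $y_0=0$ would force $y=0$. Consequently $y_0\neq0$ and $|\lambda|\ge1/2$.

The first lemma shows that there is no other obstacle. It uses the transference theorem of Banaszczyk (1993): the covering radius of a Euclidean lattice, multiplied by the length of a shortest nonzero dual vector, is at most half the rank.

**Lemma 1.** *Let $e\le G(L)$ and $\xi\in[0,1]$. There are integers $X_0,\dots,X_L$ with $|X_t|\le L^2$ and $\big|\sum_tX_tb^t-\xi\big|\le Lb^{-e}$.*

**Proof.** Give $\mathbb R^{L+1}$ the Euclidean norm whose square is $L^{-2}\|X\|^2+b^{2e}\langle X,\beta_L\rangle^2$. The squared dual norm of $y$ is

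$$\min_{\lambda\in\mathbb R}\ \big(L^2\|y-\lambda\beta_L\|^2+b^{-2e}\lambda^2\big).$$

This is at least 1 for every nonzero integer vector $y$, because $e\le G(L)$. The covering radius of $\mathbb Z^{L+1}$ is therefore at most $(L+1)/2$. A lattice point $X$ nearest to $(\xi,0,\dots,0)$ satisfies $|X_t|\le 1+L(L+1)/2\le L^2$ and has the required precision. □

Next we show that a low resolution forces $b$ to be very close to an algebraic number of sublinear degree and bounded measure.

**Lemma 2.** *Fix $\kappa>0$. For every sufficiently large $L$ with $G(L)<\kappa L$, there is an algebraic number $\alpha$ such that*

$$\deg\alpha\le\frac{5\kappa L}{\log L},\qquad M(\alpha)\le b^{1+2\kappa},\qquad|\alpha-b|\le b^{-L/5}.$$

**Proof.** Choose $y$ and $\lambda$ as in (2) with $1/2\le\lambda\le b^{\kappa L}$. Put $D=\lfloor5\kappa L/\log L\rfloor=o(L)$.

We first find a recurrence for $y$. There are at least $L^{(D+1)/4}\ge b^{5\kappa L/4}$ integer vectors $(q_0,\dots,q_D)$ with $0\le q_i\le L^{1/4}$. The sums $\sum_iq_iy_i$ are integers of absolute value at most $b^{\kappa L+o(L)}$, so two of them coincide. Subtraction gives a nonzero integer vector $q$ with $\|q\|\le L^{3/4}$ such that $V_t=\sum_iq_iy_{t+i}$ vanishes at $t=0$. By (2),

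$$|V_{t+1}-bV_t|\le\|q\|(1+b)/L<1 .$$

Since the $V_t$ are integers, $V_t=0$ for all $0\le t\le L-D$.

Put $R=L-D+1$ and $y^{(i)}=(y_i,\dots,y_{i+R-1})$. We have shown that $y^{(0)},\dots,y^{(D)}$ are linearly dependent. Let $d$ be minimal such that $y^{(0)},\dots,y^{(d)}$ are dependent. Then $1\le d\le D$, and

$$\sum_{i=0}^dP_i\,y^{(i)}=0 \tag{3}$$

for a primitive integer polynomial $P(z)=\sum_iP_iz^i$ of degree $d$.

We now bound $M(P)$. Let $\Lambda\subset\mathbb Z^R$ be generated by the polynomials $z^tP$ with $0\le t<R-d$. The distance from $z^tP$ to the span of the preceding generators is $\|PQ\|$ for some monic real polynomial $Q$. By (1), this is at least $M(P)$. Hence $\det\Lambda\ge M(P)^{R-d}$.

By Gauss's lemma, $\Lambda$ contains all integer points of its span. The orthogonal lattice $\mathbb Z^R\cap\Lambda^\perp$, which has rank $d$, therefore has the same determinant. By (3), it contains the independent vectors $y^{(0)},\dots,y^{(d-1)}$. Their volume is unchanged when each $y^{(i)}$ with $i\ge1$ is replaced by $y^{(i)}-by^{(i-1)}$, which has norm less than 1. Thus

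$$M(P)^{R-d}\le\|y^{(0)}\|=O(\lambda b^R). \tag{4}$$

As $R-d=L-o(L)$, this gives $M(P)\le b^{1+2\kappa}$ for large $L$.

Finally, we locate a root near $b$. The last coordinate of (3), together with (1) and (2), gives $\lambda b^{R-1}|P(b)|\le\|P\|\le b^{o(L)}$. Using $\lambda\ge1/2$ and (4), we obtain

$$|P(b)|\le b^{o(L)}\min\big(b^{-L},\,M(P)^{-L/2}\big). \tag{5}$$

The leading coefficient and the roots of modulus less than $\sqrt b$ contribute a factor of at least $\min(1,b-\sqrt b)^d=b^{-o(L)}$ to $|P(b)|$. Let $\nu$ be the number of remaining roots, counted with multiplicity. The first bound in (5) shows that $\nu\ge1$. Let $\alpha$ be the one nearest to $b$. Since $M(P)\ge b^{\nu/2}$, the second bound gives $|\alpha-b|^\nu\le b^{-\nu L/4+o(L)}$, and so $|\alpha-b|\le b^{-L/5}$. The minimal polynomial of $\alpha$ divides $P$ in $\mathbb Z[z]$, which gives the other two bounds. □

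Two such algebraic numbers cannot be too close to each other. The parameter $r$ below improves the bound when their degrees are very different.

**Lemma 3.** *Let $\alpha\ne\alpha'$ be algebraic numbers of degrees $d$ and $d'$. Let $r\ge1$ be an integer and put $\mu=rd+d'$. Then*

$$\log\frac1{|\alpha-\alpha'|}\le\Big(\frac{rd}2+\frac{d'}{2r}+1\Big)\log\mu+2\mu\log\big(M(\alpha)M(\alpha')\big).$$

**Proof.** For conjugate numbers, this follows from the bound $|\alpha-\alpha'|\ge d^{-(d+2)/2}M(\alpha)^{1-d}$ of Mahler (1964). Assume that they are not conjugate.

Take $\mu$ nodes: every conjugate of $\alpha$ repeated $r$ times, and every conjugate of $\alpha'$ once. Equal nodes form a cluster. In addition, merge $\alpha'$ into the cluster of $\alpha$.

Form a $\mu\times\mu$ matrix with columns $t=0,\dots,\mu-1$. A cluster $(z_1,\dots,z_\gamma)$ contributes one row for each $0\le h<\gamma$, containing the divided differences of the functions $z^t$ at $z_1,\dots,z_{h+1}$. The absolute value $\Theta$ of the determinant is the product of $|z-z'|$ over all pairs of nodes in different clusters. For distinct nodes this follows from the Vandermonde determinant by row operations, and in general it follows by continuity.

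An entry in row $h$ is a sum of $\binom th\le\mu^h$ monomials of degree $t-h$ in the nodes of the cluster. Let $\rho=\max(1,|z_1|,\dots,|z_\gamma|)$. The row has norm at most $\mu^{h+1/2}\rho^\mu$, so the cluster contributes at most $\mu^{\gamma^2/2}\rho^{\gamma\mu}$ to Hadamard's bound. The squares of the cluster sizes sum to $r^2d+2r+d'$. If $A,A'\ge1$ are the leading coefficients of the two minimal polynomials, then

$$\Theta\le\mu^{(r^2d+2r+d')/2}\Big(\frac{M(\alpha)M(\alpha')}{AA'}\Big)^{(r+1)\mu}.$$

The discriminants of these polynomials and their resultant are nonzero integers. Therefore

$$1\le|\mathrm{disc}|^{r^2/2}\,|\mathrm{disc}'|^{1/2}\,|\mathrm{Res}|^r=A^{r^2(d-1)+rd'}(A')^{d'-1+rd}\,\Theta\,|\alpha-\alpha'|^r .$$

The exponents of $A$ and $A'$ are at most $(r+1)\mu$. Combining the two displays, taking logarithms and dividing by $r$ proves the lemma. □

We can now prove the arithmetic result on which the lower bounds rest. It is unconditional.

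**Theorem 2.** *Let $b>1$ be neither a Pisot nor a Salem number. Then at least one of the following holds:*

$$\text{(A)}\ \ \liminf_{L\to\infty}\frac{G(L)}L>0,\qquad\qquad\text{(B)}\ \ \limsup_{L\to\infty}\frac{G(L)}L=\infty .$$

*If $b$ is algebraic, then (A) holds.*

**Proof.** Let $b$ be algebraic, so that $M(b)>b$. Choose $0<\kappa\le1/20$ with $b^{1+2\kappa}<M(b)$. If (A) fails, Lemma 2 applies for arbitrarily large $L$. The resulting $\alpha$ differs from $b$, because its measure is smaller. Lemma 3, applied to $b$ and $\alpha$ with $r=1$, gives

$$L/5\le\tfrac52\kappa L+o(L)\le L/8+o(L),$$

a contradiction.

Now let $b$ be transcendental, and suppose that both (A) and (B) fail. Choose an integer $\kappa'\ge1$ such that $G(L)<\kappa'L$ for all large $L$. Put $r=100\kappa'$ and $\kappa=1/(100r)$. Take an arbitrarily large $L$ with $G(L)<\kappa L$, and let $\alpha$ be given by Lemma 2. Since $b$ is transcendental, $|\alpha-b|=b^{-J}$ for a finite $J\ge L/5$.

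Apply Lemma 2 again, now with $\kappa'$ and $L'=\lceil10J\rceil\ge L$. We obtain $\alpha'$ with $|\alpha'-b|\le b^{-2J}$. Hence $0<|\alpha-\alpha'|\le2b^{-J}$. Both numbers have bounded measure, and

$$\deg\alpha\le\frac{5\kappa L'}{\log L'},\qquad\deg\alpha'\le\frac{5\kappa'L'}{\log L'} .$$

In Lemma 3 we thus have $\mu=o(L')$, and

$$J-\log2\le\Big(\frac{5r\kappa}2+\frac{5\kappa'}{2r}\Big)L'+o(L')=\frac{L'}{20}+o(L').$$

This contradicts $J\ge(L'-1)/10$. □

### 5.3. Simulating arbitrary weights

We reduce from the following problem, which we call **List Sum**. Given $k$ lists of $N$ positive integers $\sigma_{i,j}$ and a positive integer $\tau$, decide whether $\tau$ is a sum of entries with at most one entry from each list.

Each list is represented by a collection of items. Choosing an entry corresponds to exchanging many filler items for one heavy item of almost the same total weight. To enforce this, we give the items *bonuses*, which later become part of their profits.

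**Definition 3.** A *selector* consists of $N$ heavy items with weights $B_1,\dots,B_N$ and disjoint sets $F_1,\dots,F_N$ of filler items. A filler in $F_j$ has a bonus of $j$ times its weight. Let $Y_j$ and $\Phi_j$ be the total weight and the total bonus of $F_1\cup\dots\cup F_j$. Heavy item $j$ has bonus $\Phi_j$. We require $v_j:=B_j-Y_j\ge0$, and put $Y_0=\Phi_0=v_0=0$.

The *shift* of a subset of the selector is its weight minus $Y_N$. Its *loss* is $\Phi_N$ minus its bonus. For $0\le j\le N$, *state $j$* is the subset consisting of $F_{j+1},\dots,F_N$ and, if $j\ge1$, heavy item $j$.

State $j$ has shift $v_j$ and loss 0. Every item has a bonus of at most $N$ times its weight. The next lemma shows that leaving the states is expensive.

**Lemma 4.** *Let $\rho>0$, and suppose that every item of a selector weighs more than $6N\rho$. A subset with shift at most $\rho$ is either a state or has loss greater than $N\rho$.*

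**Proof.** Let $I$ be the set of indices of the chosen heavy items, and let $j=\max I$, with $j=0$ if $I$ is empty. Put $B=\sum_{h\in I\setminus\{j\}}B_h$. Let $Z$ be the set of omitted fillers and let $Z_j=F_1\cup\dots\cup F_j$. Write $w(\cdot)$ for total weight.

The bonus per unit of weight is at most $j$ on $Z_j$ and at least $j+1$ on the other fillers. Hence

$$\mathrm{bonus}(Z)-\Phi_j\ge\big(j+\tfrac12\big)\big(w(Z)-Y_j\big)+\tfrac12\,w(Z\triangle Z_j).$$

The bound on the shift gives $w(Z)-Y_j\ge B+v_j-\rho\ge B-\rho$. The heavy items in $I\setminus\{j\}$ have total bonus at most $jB$. It follows that

$$\text{loss}\ \ge\ \mathrm{bonus}(Z)-\Phi_j-jB\ \ge\ \tfrac12\big(B+w(Z\triangle Z_j)\big)-\big(j+\tfrac12\big)\rho .$$

Here $B+w(Z\triangle Z_j)$ is the weight of the items on which the subset differs from state $j$. If there is such an item, the loss exceeds $3N\rho-(N+\frac12)\rho\ge N\rho$. □

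Different selectors will use widely separated ranges of exponents. Their shifts must nevertheless be of comparable size, so the higher selectors need a finer resolution.

**Definition 4.** A *ladder with $k$ rungs* consists of integers $\ell>b+1$ and $L_1,\dots,L_k\ge\ell$ such that the numbers

$$e_1=\ell,\qquad e_{i+1}=e_i+4L_i$$

satisfy $e_i\le G(L_i)$ for $1\le i\le k$. Its *height* is $T=e_{k+1}$. A *weight table* consists of an integer $a\in[b^T,2b^T]$ and positive integers $\omega_0=1,\omega_1,\dots,\omega_{T-1}$ with $|\omega_t-ab^{t-T}|\le1$.

Weight tables always exist, and for algebraic $b$ they are computable in time polynomial in $T$. Any knapsack instance with weights from the table is a plain instance of $\mathrm{KP}(b)$, where $\omega_t$ has label $T-t$.

**Lemma 5.** *Suppose that a ladder with $k$ rungs and a weight table are given, where $\ell$ exceeds a constant depending only on $b$ and $T\le2^{\sqrt\ell}$. Consider a List Sum instance with $k$ lists of length $N\le\ell$ in which all numbers are at most $2^{\sqrt\ell}$. It can be decided in time $T^{O(1)}$ with $kN+1$ calls to a solver for plain instances of $\mathrm{KP}(b)$ of length $T^{O(1)}$. The exponents do not depend on $k$.*

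**Proof.** Put $\theta=ab^{-T}\in[1,2]$, $E=T^4$ and $K=kE+1$. Since $k\le T$, all of $k$, $N$, $E$, $K\sigma_{i,j}$ and $K\tau$ are at most $2^{O(\sqrt\ell)}$.

*Step 1: filling a prescribed weight.* Fix a rung $i$ and write $e=e_i$ and $L=L_i$. Its *pool* consists of $3L^2$ copies of each $\omega_t$ with $e\le t\le e+3L$. We claim that for every integer $W$ with

$$b^{e+3L/2}\le W\le3b^{e+3L}, \tag{6}$$

some subset of the pool has weight in $[W-E,W]$.

For large $\ell$, the number

$$\zeta=\frac{W-E/2}{\theta b^e}-L^2\sum_{t=0}^Lb^t$$

lies in $[0,3b^{3L}]$. The greedy expansion gives $\zeta=\sum_{t=0}^{3L}z_tb^t+\xi$ with integers $0\le z_t\le\max(3,b)$ and $0\le\xi<1$. Apply Lemma 1 to $\xi$. Take $z_t+L^2+X_t$ copies of $\omega_{e+t}$ for $t\le L$, and $z_t$ copies for $t>L$. These multiplicities lie in $[0,3L^2]$.

The total weight differs from $W-E/2$ by at most $2L+3L^2(3L+1)\le E/2$. The first term comes from Lemma 1 and the second from rounding the weights. This proves the claim. One solver call finds such a subset: use the pool, capacity $W$, and profits equal to the weights.

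*Step 2: building the selectors.* Selector $i$ has heavy items of weights $B_{i,j}=\omega_{e+2L+j}$ for $1\le j\le N$. Construct its filler sets in the order $j=1,\dots,N$, each from a fresh copy of the pool, by applying Step 1 with

$$W=B_{i,j}-K\sigma_{i,j}+E-Y_{i,j-1}.$$

This yields

$$0<K\sigma_{i,j}-E\le v_{i,j}\le K\sigma_{i,j}. \tag{7}$$

To verify (6), use (7) inductively. Up to an additive error of $2^{O(\sqrt\ell)}$, the number $W$ equals $\theta b^{e+2L+1}$ for $j=1$ and $\theta(1-1/b)b^{e+2L+j}$ for $j\ge2$. Since $j\le L$, condition (6) holds for large $\ell$.

Let $\rho_i$ be $K\tau$ plus the total weight of selectors $1,\dots,i-1$. A selector $h<i$ has total weight at most $3(N+1)b^{e_h+3L_h}\le3(N+1)b^{e_i-\ell}$. Thus $\rho_i\le2^{O(\sqrt\ell)}b^{e_i-\ell}$. Every item of selector $i$ weighs at least $b^{e_i}-1$, which exceeds $6N\rho_i$ for large $\ell$. Lemma 4 therefore applies to selector $i$ with $\rho=\rho_i$.

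*Step 3: the final instance.* Take all $k$ selectors, and add $kE$ unit items of weight $\omega_0=1$ and bonus 0. Set

$$c=\sum_iY_{i,N}+K\tau,\qquad\Phi=\sum_i\Phi_{i,N}.$$

The profit of an item is $H$ times its weight plus its bonus, where $H$ is one more than the sum of all bonuses. An optimal solution thus maximizes the weight first and the bonus second. One solver call decides whether there is a solution with weight exactly $c$ and bonus at least $\Phi$. We show that this happens precisely when the List Sum instance has a solution.

Given a List Sum solution, put each selector in the corresponding state, using state 0 for unused lists. The bonus is $\Phi$. By (7), the shifts sum to a number in $[K\tau-kE,K\tau]$, so unit items can complete the weight to $c$.

Conversely, take a solution with weight $c$ and bonus at least $\Phi$. Its total loss is at most 0. Its shifts and its number of unit items sum to $K\tau$.

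Suppose that some selector is not in a state, and let $i$ be the largest such index. Higher selectors have nonnegative shift and zero loss. A lower selector has shift at least minus its total weight. Hence selector $i$ has shift at most $\rho_i$, and its loss exceeds $N\rho_i$ by Lemma 4. The lower selectors have total bonus at most $N\rho_i$, so their losses sum to at least $-N\rho_i$. The total loss is then positive, a contradiction.

All selectors are therefore in states. Let $\sigma$ be the sum of the corresponding list entries. By (7) and the bound on the number of unit items, $|K\sigma-K\tau|\le kE<K$. Thus $\sigma=\tau$.

Every instance used has $T^{O(1)}$ items and numbers of $O(T)$ bits, which gives the stated bounds. □

The instances in this proof can be given two further NMGE features: the capacity equals $a$, and all groups have the same size. First add items whose weights sum to $a$ minus the old capacity, chosen greedily from the table, with profits large enough to force their selection. Then pad the groups with items of profit 1, after multiplying all other profits by more than the number of padding items.

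### 5.4. Lower bounds

The textbook reduction (Cormen, Leiserson, Rivest, & Stein, 2009) turns a 3-SAT formula with at most $m$ clauses into a Subset Sum instance with at most $8m$ positive numbers. These numbers and the target $\tau$ are below $10^{4m}$.

If $kh\ge8m$, pad this instance with copies of $\tau+1$ and split it into $k$ parts of $h$ numbers. Listing the nonempty subset sums of each part gives an equivalent List Sum instance with

$$k\text{ lists},\qquad N=2^h-1,\qquad\text{all numbers at most }h\,10^{4m}. \tag{8}$$

**Theorem 3.** *Let $b>1$ be algebraic and neither a Pisot nor a Salem number. Plain instances of $\mathrm{KP}(b)$ cannot be solved in time $S^{o(\log S)}$ unless ETH fails. They cannot be solved in polynomial time unless FPT = W[1].*

**Proof.** By Theorem 2, there is an integer $\Gamma\ge1$ with $G(L)\ge L/\Gamma$ for all large $L$. For every large $\ell$ and every $k$, the choice $L_i=\Gamma e_i$ gives a ladder of height

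$$T=(1+4\Gamma)^k\ell .$$

For the first statement, use (8) with $k=h=\lceil\sqrt{8m}\,\rceil$ and $\ell=2^k$. Then $T=2^{O(\sqrt m)}$, and the conditions of Lemma 5 hold for large $m$. A solver with running time $S^{o(\log S)}$ would decide 3-SAT in time $2^{o(m)}$.

For the second statement, consider a simple graph on $\{1,\dots,\nu\}$ with at least one edge, and a clique size $q\ge2$. We use numbers in base $2\nu+1$, with one digit for each ordered pair $(i,i')$ of distinct elements of $\{1,\dots,q\}$. Unspecified digits are zero. There are $k=q+\binom q2$ lists:

- The list for $i$ has an entry for each vertex $v$, with digit $v$ in all positions $(i,i')$.
- The list for $i<i'$ has an entry for each ordered adjacent pair $(v,v')$, with digit $\nu+1-v$ in position $(i,i')$ and digit $\nu+1-v'$ in position $(i',i)$.

Pad the lists to length $\nu^2$ by repeating entries. The target has all digits equal to $\nu+1$. No carries occur, and each digit needs two matching contributions. The target is therefore attainable exactly when the graph has a clique of size $q$.

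Lemma 5 applies with $\ell=\nu^2+Cq^8$ for a sufficiently large constant $C$. A polynomial-time solver would thus decide the clique problem in time $2^{O(q^2)}\nu^{O(1)}$. □

For a transcendental base, the weight table need not be computable, and Theorem 2 may provide only infinitely many suitable lengths. These are the two reasons for using Circuit ETH.

**Theorem 4.** *Let $b>1$ be transcendental. Plain instances of $\mathrm{KP}(b)$ cannot be solved in polynomial time unless Circuit ETH fails.*

**Proof.** Suppose that a polynomial-time solver exists. Once a ladder and a weight table are hard-wired, the procedure of Lemma 5 becomes a circuit of size $T^{O(1)}$.

If (A) holds, the first reduction in the proof of Theorem 3 gives circuits of size $2^{O(\sqrt m)}$ for 3-SAT.

Otherwise (B) holds, by Theorem 2. Fix $k$. There are infinitely many $\ell$ with $G(\ell)\ge4k\ell$. For each of them, $L_1=\dots=L_k=\ell$ defines a ladder of height $(4k+1)\ell$. Use (8) with $h=\lfloor\log_2\ell\rfloor$ and $m=\lfloor kh/8\rfloor$. The numbers are at most $\ell^{O(k)}$, so Lemma 5 applies for large $\ell$.

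For infinitely many $m$, we obtain 3-SAT circuits of size at most $\ell^C\le2^{9Cm/k}$, where $C$ does not depend on $k$. Since $k$ is arbitrary, Circuit ETH fails. □

Theorems 1, 3 and 4 together give the classification.

**Corollary 1.** *Assume Circuit ETH. For every real $b>1$, the problem $\mathrm{KP}(b)$ is solvable in polynomial time if and only if $b$ is a Pisot or Salem number. The same holds for plain instances. For algebraic $b$, it suffices to assume FPT ≠ W[1].*

For example, the bases $2$, $1+\sqrt2$ and $(1+\sqrt5)/2$ are tractable. The last of these covers all knapsack instances whose weights are Fibonacci numbers. The bases $3/2$, $2.001$ and $\sqrt2$ fall under Theorem 3, and $\pi$ falls under Theorem 4.

## 6. Conclusions and further work

Under Circuit ETH, we have determined for every real base whether geometric weights with polynomially bounded noise make the 0–1 knapsack problem polynomially solvable. The base $b=2$ of the NMGE benchmark is tractable, so its structure can be exploited in the asymptotic sense. We have not tested whether the dynamic program of Theorem 1 is competitive on the published instances.

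Two limitations suggest further work. First, the lower bounds are superpolynomial, and they do not establish NP-hardness. The ladders used for an algebraic base have only logarithmically many rungs relative to their height, so proving $\mathrm{KP}(3/2)$ NP-hard would need a different construction.

Second, the reduction chooses the profits carefully. It does not cover the subset sum case $p_j=w_j$ or the random profits of the NMGE generator. Whether these remain hard in a base such as $3/2$ is a natural question for both theory and experiments.
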